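# A Short Proof of the Dual Gap Error Bounds for Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Aussel, Dutta and Xu used the dual gap function to bound the distance from a feasible point to the solution of a strongly monotone variational inequality on a compact convex set. We prove their main bound, with the same constants, in three displayed lines. Two of them give known lower and upper estimates of the dual gap function, and the third shows that these estimates already contain the bound. Their bound for Lipschitz maps follows as well. Apart from strong monotonicity, the main bound needs only a convex feasible set and the existence of a solution.

*Keywords:* Variational inequalities, dual gap function, error bounds, strong monotonicity.

*2020 Mathematics Subject Classification:* 90C33, 49J40.

## 1. Introduction and Motivation

Let $C\subseteq\mathbb{R}^n$ be a non-empty convex set and let $f\colon C\to\mathbb{R}^n$. A point $\bar x\in C$ solves the variational inequality $VI(f,C)$ when

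$$\langle f(\bar x),y-\bar x\rangle\ge 0,\quad\forall y\in C.$$

Given $\mu>0$, the map $f$ is *$\mu$-strongly monotone* on $C$ when

$$\langle f(y)-f(z),y-z\rangle\ge\mu\|y-z\|^2,\quad\forall y,z\in C. \tag{1}$$

If in addition $f$ is continuous and $C$ is closed, there is exactly one solution [4, Theorem 2.3.3]. We wish to estimate the distance to it by means of the *dual gap function*

$$g_D(x)=\sup_{y\in C}\langle f(y),x-y\rangle .$$

For $C$ compact and $f$ continuous and $\mu$-strongly monotone, Aussel, Dutta and Xu [1, Theorem 3.1] proved that

$$\|x-\bar x\|\le 2\sqrt{\frac{\|f(x)\|}{\mu}\sqrt{\frac{g_D(x)}{\mu}}-\frac{g_D(x)}{\mu}},\quad\forall x\in C. \tag{2}$$

When $f$ is also $L$-Lipschitz on $C$, they obtained [1, Theorem 3.4]

$$\|x-\bar x\|\le\Big(1+\frac{L}{\mu}\Big)\sqrt{\frac{g_D(x)}{\mu}},\quad\forall x\in C. \tag{3}$$

Their proof of (2), the only earlier one that we know, revolves around a point $y$ at which the supremum defining $g_D(x)$ is attained. Compactness and continuity provide $y$, and a limiting argument on the segment $[x,y]$ bounds $\|x-y\|$. An optimization on the segment $[x,\bar x]$ then gives a quadratic inequality for $\|x-y\|$. This is solved, and $\|x-y\|$ is eliminated by squaring after a separate check of signs. The proof of (3) needs a third segment and another limit.

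The purpose of this note is to show that the maximizer, and all the work attached to it, can be dropped. Both bounds can be read off from the chain

$$\|x-\bar x\|\;\le\;2\sqrt{\frac{g_D(x)}{\mu}}\;\le\;\frac{\|f(x)\|}{\mu},\quad\forall x\in C. \tag{4}$$

Neither half of (4) is new. The closest earlier result is that of Díaz Millán [3, Theorem 5.4], who proves the left half and its sharpness for set-valued operators in Hilbert space. He estimates along the segment from $\bar x$ to $x$ and then selects the midpoint. The same computation is implicit in formulas (6) and (7) of [1]. We use this idea, starting directly at the midpoint, where no parameter or rescaling is needed. The left half alone does not imply (2), as Section 4 shows. The right half is the sign check in [1], where it is derived from the maximizer. We obtain it by completing the square in the estimate used for finiteness in [1, Proposition 2.1]. Our contribution is thus the reduction of (2) and (3) to (4), and the shorter proof that results.

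Among related works, Yamashita and Fukushima [7] and Nesterov and Scrimali [6] treat strongly monotone problems through regularized versions of $g_D$. Borwein and Dutta [2] derive error bounds from the Fitzpatrick function, and Harks [5, Lemma 4] relates the dual gap on polytopes to quadratic growth.

Section 2 proves (4), and Section 3 deduces (2) and (3). No cited result is used in these proofs. In Section 4 we show that neither of the two applications of (1) behind (2) can be weakened to plain monotonicity.

## 2. Two estimates for the dual gap function

Each of the following estimates takes one application of (1).

**Proposition 2.1.** *Let $f$ be $\mu$-strongly monotone on a convex set $C$, and let $\bar x$ solve $VI(f,C)$. Then for every $x\in C$,*

$$\frac{\mu}{4}\|x-\bar x\|^2\le g_D(x)\le\frac{\|f(x)\|^2}{4\mu}.$$

*In particular $g_D$ is finite and non-negative on $C$, and (4) holds.*

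**Proof.** The midpoint $m=(x+\bar x)/2$ lies in $C$ and satisfies $x-m=m-\bar x$. Using in turn the definition of $g_D$, inequality (1) and the fact that $\bar x$ is a solution, we get

$$g_D(x)\ge\langle f(m),m-\bar x\rangle\ge\langle f(\bar x),m-\bar x\rangle+\mu\|m-\bar x\|^2\ge\frac{\mu}{4}\|x-\bar x\|^2. \tag{5}$$

For every $y\in C$, inequality (1) and the expansion of $\|f(x)-2\mu(x-y)\|^2\ge0$ give

$$\langle f(y),x-y\rangle\le\langle f(x),x-y\rangle-\mu\|x-y\|^2\le\frac{\|f(x)\|^2}{4\mu}. \tag{6}$$

Taking the supremum over $y$ finishes the proof. □

**Example 2.2.** Let $f(x)=\mu x$ on a convex set $C$ containing the origin, so that $\bar x=0$. The two estimates coincide, and hence $g_D(x)=\mu\|x\|^2/4$ on $C$. Equality then holds in (2), in (4), and in (3) with $L=\mu$. Special cases appear in [1, Example 3.6] and in the proof of [3, Theorem 5.4]. □

## 3. Error bounds

We can now prove the main theorem of [1], without compactness or continuity.

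**Theorem 3.1.** *Let $f$ be $\mu$-strongly monotone on a convex set $C$, and let $\bar x$ solve $VI(f,C)$. Then for every $x\in C$,*

$$\|x-\bar x\|\le 2\sqrt{\frac{\|f(x)\|}{\mu}\sqrt{\frac{g_D(x)}{\mu}}-\frac{g_D(x)}{\mu}}.$$

**Proof.** Put $s=\sqrt{g_D(x)/\mu}$. By (4), the quantity under the outer root is

$$\frac{\|f(x)\|}{\mu}\,s-s^2\;\ge\;2s^2-s^2\;=\;s^2\;\ge\;\frac14\|x-\bar x\|^2. \tag{7}$$

Taking square roots gives the result. □

Lines (5), (6) and (7) make up the whole proof of (2). The Lipschitz case needs no further construction.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $f$ also be $L$-Lipschitz on $C$. Then for every $x\in C$,*

$$\|x-\bar x\|\le\Big(1+\frac{L}{\mu}\Big)\sqrt{\frac{g_D(x)}{\mu}}.$$

**Proof.** We may assume $x\ne\bar x$. From

$$\mu\|x-\bar x\|^2\le\langle f(x)-f(\bar x),x-\bar x\rangle\le L\|x-\bar x\|^2$$

we get $2\le1+L/\mu$. Now apply the left half of (4). □

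**Remark 3.3.** These proofs hold unchanged in any real inner product space. They also show that, for $x\neq\bar x$, the bound $2\sqrt{g_D(x)/\mu}$ of [3] never exceeds the right-hand side of (2) or of (3). □

## 4. A final remark

The proof of Theorem 3.1 applies (1) twice: to the pair $(m,\bar x)$ in (5), and to the pairs $(x,y)$ in (6). It is natural to ask whether one of the two would suffice for a monotone map. The following examples show that neither does.

Take $C=[0,1]$ and $f(y)=y^p$ with $p>0$. This map is continuous and strictly monotone, and the unique solution is $\bar x=0$. At $x=1$, with $\mu=1$ and $s=\sqrt{g_D(1)}\in[0,1]$, inequality (2) reads $1\le2\sqrt{s-s^2}$. This is equivalent to $(s-\frac12)^2\le0$, so it holds only if $g_D(1)=\frac14$.

For $p=\frac12$, inequality (1) holds with $\mu=1$ for every pair $(y,\bar x)$, because $y^{3/2}\ge y^2$. Hence (5) is valid. However,

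$$g_D(1)=\max_{0\le y\le1}\sqrt y\,(1-y)=\frac{2}{3\sqrt3}>\frac14,$$

and (2) fails.

For $p=2$, inequality (1) holds with $\mu=1$ for every pair $(1,y)$, because $(1-y^2)(1-y)\ge(1-y)^2$. Hence (6) is valid at $x=1$. This time

$$g_D(1)=\max_{0\le y\le1}y^2(1-y)=\frac4{27}<\frac14,$$

and (2) fails again.

Thus (2), although written as a bound on $\|x-\bar x\|$, constrains $g_D(x)$ both from below and from above. Lines (5) and (6) supply one constraint each.
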